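\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\bx}{\bm x}
\newcommand{\khat}{{\hat K}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{\bf Consistency of Low-Rank Basis Hunting\\ through a Limiting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main difficulty in analyzing the Successive Projection Algorithm is that each selection depends on the errors in all earlier ones. We show that consistency can be proved without estimating these errors. As the noise vanishes, the selected points have subsequential limits, and the variance identity forces the limits to be distinct vertices. This gives a short, self-contained proof of the basis recovery theorem of Shi, Imai, and Zhang (2026) for functional meta-analysis. Their statement needs one correction: it assumes only affine independence of the basis functions, and is false in that generality. We prove it for every linearly independent basis, and show that no choice of denoising parameters removes this requirement. Once a constant coordinate is appended to the data, the same proof gives the full conclusion under exactly the original assumptions. A separate short argument supplies the rate of convergence.
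\end{abstract}

\begin{center}
Keywords: compactness; meta-analysis; successive projection; vertex hunting
\end{center}

\section{Introduction}

Many statistical problems involve noisy observations of points in a simplex whose vertices are unknown. In the meta-analysis framework of \citet{shi2026}, the observations are regression or treatment effect functions estimated by separate studies, and the vertices are latent basis functions. These authors estimate the vertices by a denoised functional version of the Successive Projection Algorithm (SPA), called d-fSPA. After local averaging, it repeatedly selects the function farthest from the span of those already selected. Their main result (Theorem~1) asserts that this procedure is consistent.

The existing proof is long because it passes through an explicit error bound. It uses seven lemmas, eigenvalue interlacing, and a system of neighborhoods of the vertices, which must be followed through the successive noisy projections.

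In this paper, we let the noise vanish first and analyze the algorithm afterwards. The simplex is compact even when the function space has infinite dimension, so the selected functions converge along a subsequence. In the limit, the vertices already found have residual exactly zero, and one application of the variance identity shows that the next selection is a new vertex. The whole proof consists of this argument and a few lines on estimation error and denoising. It involves no eigenvalues and invokes no earlier result on SPA.

The theorem cannot be proved exactly as printed, because its non-degeneracy assumption permits linearly dependent basis functions. We therefore establish three statements. First, the theorem holds for the unchanged algorithm whenever the basis is linearly independent (Theorem~\ref{thm:main}(a)). Second, it fails for dependent bases of two or more functions, however the denoising is tuned (Theorem~\ref{thm:fail} and the discussion following it). Third, it holds with no added assumption if the algorithm appends a constant coordinate to each function (Theorem~\ref{thm:main}(b)). Since a limiting argument gives no rate, we also derive a finite-sample bound by expanding a single squared norm. This yields Theorem~\ref{thm:rate} and is not needed for consistency.

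\paragraph{Related Literature}
~\\
\noindent
SPA is due to \citet{araujo2001}. Its exactness on noiseless data follows from an induction based on strict convexity \citep[Theorem~1]{gillis2014}, and that induction is the closest antecedent of our proof. Extracting limits of maximizers is likewise a classical route to consistency. Our observation is that the two combine to handle the noisy algorithm, so that no perturbation bound is required.

The analyses of noisy SPA known to us are all quantitative. \citet[Theorem~3]{gillis2014} solve an extremal problem on a truncated simplex in five cases, deduce a one-step bound, and then control singular values along the iterations. \citet{arora2013} treat a closely related algorithm by a volume argument and a one-step perturbation lemma. \citet{jin2024} introduce the vertex neighborhoods and the denoising step that \citet{shi2026} carry over to functions. Our measure of noise $\beta$ comes from these last two papers. Our finite-sample bound has the form of that of \citet{gillis2014} and keeps their inductive scheme, in which errors do not accumulate, but replaces the extremal problem by an identity.

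The role of linear independence is also known in finite dimensions. \citet[Section~3.1]{barbarino2025} give a rank-deficient counterexample to the bound of \citet{jin2024}. Theorem~\ref{thm:fail} adapts their idea to arbitrary dependent bases and arbitrary denoising. Appending a constant coordinate is an established remedy, reviewed in Section~2.1 of the same paper.

\section{The Setup and Assumptions}

There are $m$ studies. Study $i$ has sample size $n_i$ and reports $\hat f^{(i)}=f^{(i)}+\epsilon^{(i)}$, an estimate of a function $f^{(i)}:\mathcal X\to\R$. We write $n_{\min}=\min_i n_i$, fix a probability measure $\mu$ on $\mathcal X$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The three assumptions below are Assumptions~1, 4, and~5 of \citet{shi2026}. As in that paper, $K$ and the basis functions stay fixed in all limits.

\subsection{Low-rank assumption}

\begin{assumption}[Low rank]\label{as:rank}
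There are $K<m$ functions $g_1,\dots,g_K\in L^2(\mu)$ such that $f^{(i)}=\sum_k\pi_{ik}g_k$ for each $i$, with $\pi_{ik}\ge0$ and $\sum_k\pi_{ik}=1$. They are affinely independent, meaning that $\sum_kw_kg_k=0$ and $\sum_kw_k=0$ together imply $w=0$.
\end{assumption}

We denote the convex hull of the basis by $\cS$ and its diameter by $L=\max_{k,\ell}\|g_k-g_\ell\|$. Affine independence says that each point of $\cS$ has a unique weight vector. It is weaker than linear independence. For example, it allows one basis function to be zero, which would represent a null treatment effect.

\subsection{Estimation error and purity}

\begin{assumption}[Estimation error]\label{as:error}
For some constants $C$ and $0<a<r$, we have $\sup_{\bx}\E[\epsilon^{(i)}(\bx)^2]\le Cn_i^{-r}$ for all $i$, and $m=o(n_{\min}^a)$.
\end{assumption}

\begin{assumption}[Approximate purity]\label{as:pure}
There is a sequence $\delta_m\ge 0$ with $\delta_m\max_k\|g_k\|\to0$ for which each count $M_k=|\{i:\pi_{ik}\ge1-\delta_m\}|$ is at least one.
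\end{assumption}

We call the studies counted by $M_k$ \emph{near-pure} for $g_k$. The two assumptions enter our results through
\[
\rho:=L\delta_m+n_{\min}^{(a-r)/2},
\]
which tends to zero because $L\le2\max_k\|g_k\|$ and $n_{\min}\to\infty$.

\section{Recovery of the Basis Functions}

This section recalls the algorithm and states the consistency theorem. We then discuss linear independence and the rate of convergence. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{The d-fSPA algorithm}

Algorithm~\ref{alg} has a fixed parameter $c\ge0$, and \emph{for $c=0$ it is exactly the d-fSPA algorithm of \citet{shi2026}}. The pair $(f,c)$ is an element of the Hilbert space $L^2(\mu)\oplus\R$, so taking $c>0$ amounts to adding $c^2$ to every entry of the Gram matrix of the denoised functions.

\begin{algorithm}[ht]
\caption{d-fSPA with an optional constant coordinate}\label{alg}
\KwIn{Functions $\hat f^{(1)},\dots,\hat f^{(m)}$; number of steps $\khat$; denoising parameters $N,\Delta\ge0$; constant $c\ge0$.}
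\textbf{Denoising.} Let $\mathcal N_i=\{j:\|\hat f^{(j)}-\hat f^{(i)}\|\le\Delta\}$, and retain study $i$ if $|\mathcal N_i|\ge N$. Let $F$ consist of the averages $|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}\hat f^{(j)}$ for the retained studies $i$.

\textbf{Selection.} For $s=1,\dots,\khat$, let $\hat g_s$ be any $f\in F$ that maximizes the distance from $(f,c)$ to $\spn\{(\hat g_j,c):j<s\}$.

\KwOut{$\hat g_1,\dots,\hat g_\khat$.}
\end{algorithm}

We call $(N,\Delta)$ \emph{admissible} if $\Delta=o_P(1)$ and, with probability tending to one,
\begin{equation}\label{eq:adm}
N\le1\qquad\text{or}\qquad \Big(\Delta\ge2\rho\ \text{ and }\ N\le\min_kM_k\Big).
\end{equation}
This includes $(N,\Delta)=(1,0)$, which turns denoising off. It also includes the choice in the proof of \citet{shi2026}, namely $N=\lfloor c_1\min_kM_k\rfloor$ and $\Delta=C_1(\gamma\delta_m+n_{\min}^{(a-r)/2})$ with $0<c_1\le1$ and $C_1\ge5$. Indeed, their radius $\gamma=\min_{z\in\cS}\max_k\|g_k-z\|$ lies between $L/2$ and $L$, so $2\rho\le\Delta\le C_1\rho$.

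\subsection{Consistency}

Below, ``up to permutation'' allows a data-dependent relabeling of $g_1,\dots,g_K$.

\begin{theorem}[Consistency]\label{thm:main}
Let Assumptions~\ref{as:rank}--\ref{as:pure} hold and let $(N,\Delta)$ be admissible. Suppose that either
\begin{itemize}
\item[(a)] $c=0$ and $g_1,\dots,g_K$ are linearly independent, or
\item[(b)] $c>0$.
\end{itemize}
Then, for any $\khat\ge1$ and any way of breaking ties, up to permutation,
\[
\max_{1\le k\le\min(K,\khat)}\|\hat g_k-g_k\|=o_P(1).
\]
\end{theorem}

The conclusion is that of \citet[Theorem~1]{shi2026}, including the case of a misspecified $\khat$. Both $\khat$ and $(N,\Delta)$ may depend on the data, and the errors of different studies need not be independent.

\subsection{Necessity of linear independence}

The extra hypothesis in part (a) is required by the algorithm itself.

\begin{theorem}[Failure for dependent bases]\label{thm:fail}
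Let $K\ge2$ and let $g_1,\dots,g_K$ be affinely independent but linearly dependent, with span $V\ne L^2(\mu)$. There are $\eta>0$ and a sequence of data sets satisfying Assumptions~\ref{as:rank}--\ref{as:pure} with the following property. For all large $m$, every $(N,\Delta)$, and every $\khat\ge K$, any output of Algorithm~\ref{alg} with $c=0$ has $\max_{k\le K}\|\hat g_k-g_k\|>\eta$ under every permutation.
\end{theorem}

The constant functions $g_1=1$ and $g_2=0$ in $L^2[0,1]$ are an example. In the excluded case $V=L^2(\mu)$, the space has dimension $K-1$. All residuals then vanish after $K-1$ steps, so the $K$th selection is arbitrary and the guarantee fails again.

In the original proof, the gap occurs at the last iteration. Lemma~A7 of \citet{shi2026} applies their Lemmas~A3 and~A4 after $K-1$ selections, whereas those lemmas allow at most $K-2$. Their finite-sample Theorem~A1 is affected in the same way.

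\subsection{Rate of convergence}

\begin{theorem}[Rate]\label{thm:rate}
Under the conditions of Theorem~\ref{thm:main}, the error in that theorem is $O_P(\rho+\Delta)$.
\end{theorem}

With the tuning of \citet{shi2026}, this is the rate $O_P(\delta_m+n_{\min}^{(a-r)/2})$ that appears in their appendix. Lemma~\ref{lem:finite} gives explicit constants.

\section{Concluding Remarks}

We have shown that the consistency of basis hunting follows from three elementary facts: a simplex is compact, the Gram--Schmidt process is continuous at independent vectors, and a distribution with zero variance is a point mass. Denoising matters only in that it retains the near-pure studies and moves each function by at most $\Delta$.

The limiting argument requires a fixed basis. When $K$ or the basis changes with the sample size, Lemma~\ref{lem:finite} can be used instead. In practice, a positive $c$ guards against dependent bases at almost no computational cost, although its value affects the constants in the error bound.

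\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Notation and proof strategy}

Let $g_1,\dots,g_K$ be vectors in a real Hilbert space $\cH$, with convex hull $\cS$. For a finite nonempty set $F\subset\cH$, put
\[
\beta(F)=\max\Big\{\max_{f\in F}\dist(f,\cS),\ \max_k\dist(g_k,F)\Big\},
\]
and put $\beta(\emptyset)=\infty$. We call $y_1,\dots,y_K\in F$ a \emph{greedy sequence} if each $y_s$ maximizes over $F$ the distance to $\spn\{y_j:j<s\}$. The first lemma says that greedy sequences are accurate when $\beta(F)$ is small. The second says that it is small for the denoised data.

\subsubsection{Lemmas}

\begin{lemma}\label{lem:limit}
Let $g_1,\dots,g_K\in\cH$ be linearly independent. For every $\eta>0$ there is $b>0$ such that, if $\beta(F)\le b$, every greedy sequence in $F$ satisfies $\max_k\|y_k-g_k\|\le\eta$ up to permutation.
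\end{lemma}

\begin{lemma}\label{lem:denoise}
Under Assumptions~\ref{as:rank}--\ref{as:pure} and for admissible $(N,\Delta)$, the set $F$ in Algorithm~\ref{alg} satisfies $\beta(F)\le\rho+\Delta$ with probability tending to one.
\end{lemma}

\subsubsection{Proof of the theorem}\label{sec:reduce}

The map $f\mapsto(f,c)$ preserves distances and convex combinations, and hence preserves $\beta$. The vectors $(g_k,c)$ are linearly independent: in case (a) by hypothesis, and in case (b) because $\sum_kw_k(g_k,c)=0$ forces both $\sum_kw_kg_k=0$ and $\sum_kw_k=0$. If we stop or continue the algorithm so that it runs for $K$ steps, its first $\min(K,\khat)$ selections are unchanged and the vectors $(\hat g_s,c)$ form a greedy sequence. By Lemma~\ref{lem:limit}, the error therefore exceeds $\eta$ only if $\beta(F)>b$. The probability of this tends to zero by Lemma~\ref{lem:denoise}, since $\rho+\Delta=o_P(1)$. \qed

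\subsubsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
If the claim fails for some $\eta$, there are sets $F_n$ with $\beta(F_n)\to0$ and greedy sequences $y_{n,1},\dots,y_{n,K}\in F_n$ that violate it. These points lie within $\beta(F_n)$ of the compact set $\cS$, so along a subsequence $y_{n,s}\to z_s\in\cS$ for every $s$. We obtain a contradiction by showing, by induction on $s$, that $z_1,\dots,z_K$ are distinct vertices.

Suppose, after relabeling, that $z_j=g_j$ for $j<s$. Let $Q_n$ and $Q$ be the orthogonal projections onto $\{y_{n,j}:j<s\}^\perp$ and $\{g_j:j<s\}^\perp$. The Gram--Schmidt process is continuous at linearly independent tuples, so $Q_n\to Q$ in operator norm. Since $F_n$ has a point within $\beta(F_n)$ of each $g_k$, greediness gives $\|Q_ny_{n,s}\|\ge\|Q_ng_k\|-\beta(F_n)$. In the limit,
\[
\|Qz_s\|\ \ge\ \max_k\|Qg_k\|\ \ge\ \|Qg_s\|\ >\ 0.
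\]
Write $z_s=\sum_k\pi_kg_k$ as a convex combination. By the variance identity,
\[
\sum_k\pi_k\|Qg_k-Qz_s\|^2=\sum_k\pi_k\|Qg_k\|^2-\|Qz_s\|^2\le0.
\]
Thus every $k$ with $\pi_k>0$ has $Qg_k=Qz_s\ne0$, and in particular $k\ge s$. Two such indices $k\ne\ell$ would give $g_k-g_\ell\in\spn\{g_j:j<s\}$, contrary to independence. Hence $z_s=g_k$ for some $k\ge s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
Let $t=n_{\min}^{(a-r)/2}$. The union bound, Markov's inequality, and Tonelli's theorem give
\[
\Pr\Big(\max_i\|\epsilon^{(i)}\|>t\Big)\le t^{-2}\sum_{i=1}^m\int\E[\epsilon^{(i)}(\bx)^2]\,d\mu(\bx)\le Cm\,n_{\min}^{-a}\to0.
\]
We may therefore assume that $\max_i\|\epsilon^{(i)}\|\le t$ and that \eqref{eq:adm} holds. Every $\hat f^{(i)}$ is then within $t\le\rho$ of $\cS$. If study $i$ is near-pure for $g_k$, then
\[
\|\hat f^{(i)}-g_k\|\le t+\sum_{\ell\ne k}\pi_{i\ell}\|g_\ell-g_k\|\le t+L\delta_m=\rho.
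\]
The $M_k\ge1$ such estimates are thus within $2\rho$ of one another, and they are retained under either alternative in \eqref{eq:adm}. Finally, balls are convex, so averaging moves each retained function by at most $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

Bounded functions are dense in $L^2(\mu)$ and $V$ is a proper closed subspace, so there is a bounded $u\notin V$. Take $m=(K+1)q$ studies, with $q\to\infty$ and $n_i=m^4$, and divide them into $K+1$ groups of size $q$. For $k\le K$, group $k$ has $\hat f^{(i)}=f^{(i)}=g_k$. The last group has $f^{(i)}=\bar g:=K^{-1}\sum_kg_k$ and $\hat f^{(i)}=h_m:=\bar g+u/m^2$. The assumptions hold with $\delta_m=0$, $r=1$, and $a=1/2$.

Every neighborhood $\mathcal N_i$ is a union of groups, so every denoised function is the mean of a nonempty subset of $\{g_1,\dots,g_K,h_m\}$. Unless this subset is a single basis function, its mean converges to a point of $\cS$ with at least two positive weights. Such a point is not a vertex, by affine independence. As there are finitely many subsets, there is $\eta>0$ such that, for large $m$ and each $k$, only the subset $\{g_k\}$ has its mean within $\eta$ of $g_k$.

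Suppose that some run has error at most $\eta$. Its first $K$ selections are then exactly $g_1,\dots,g_K$ in some order, and each comes from a neighborhood of size $q$. Hence $N\le q$ and every study is retained. The denoised function of the last group gives positive weight to $h_m$, so it lies outside $V$ and has a nonzero residual at each of the first $K$ steps. But $g_1,\dots,g_K$ are linearly dependent, so one of them was selected with residual zero. This contradicts the selection rule. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

It suffices to repeat the reduction in Section~\ref{sec:reduce} with the following lemma in place of Lemma~\ref{lem:limit}. Its hypothesis holds with probability tending to one by Lemma~\ref{lem:denoise}.

\begin{lemma}\label{lem:finite}
Let $g_1,\dots,g_K\in\cH$ be linearly independent, and put
\[
\sigma=\min_{\|w\|_2=1}\Big\|\sum_kw_kg_k\Big\|,\qquad d=\max_k\|g_k\|,\qquad \eta=\Big(1+\frac{8dL}{\sigma^2}\Big)\beta(F),
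\]
where $L=\max_{k,\ell}\|g_k-g_\ell\|$. If $6\sqrt K\,\eta\le\sigma$, then every greedy sequence in $F$ satisfies $\max_k\|y_k-g_k\|\le\eta$ up to permutation.
\end{lemma}

\begin{proof}
Write $\beta=\beta(F)$ and suppose inductively, after relabeling, that $\|y_j-g_j\|\le\eta$ for $j<s$. Let $Q$ be the orthogonal projection onto $\{y_j:j<s\}^\perp$, and set $v_k=Qg_k$ and $D=\max_k\|v_k\|\le d$. For $j<s$ we have $\|v_j\|=\|Q(g_j-y_j)\|\le\sigma/6$. Given $w_s,\dots,w_K$, the definition of $Q$ provides $w_1,\dots,w_{s-1}$ such that
\[
\Big\|\sum_{k\ge s}w_kv_k\Big\|=\Big\|\sum_{j<s}w_jy_j+\sum_{k\ge s}w_kg_k\Big\|\ge(\sigma-\sqrt K\,\eta)\|w\|_2\ge\tfrac56\,\sigma\|w\|_2 .
\]
In particular $D\ge\frac56\sigma$, and
\[
D^2-\langle v_k,v_\ell\rangle\ \ge\
\begin{cases}
\frac12\|v_k-v_\ell\|^2\ge\sigma^2/2 & \text{if } k,\ell\ge s \text{ and } k\ne\ell,\\[2pt]
D(D-\sigma/6)\ge\sigma^2/2 & \text{if } \min(k,\ell)<s.
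\end{cases}
\]
For the remaining pairs $k=\ell\ge s$, the left side is nonnegative.

Choose $z=\sum_k\pi_kg_k\in\cS$ within $\beta$ of $y_s$. Greediness gives $\|Qy_s\|\ge D-\beta$, so $D-2\beta\le\|Qz\|\le D$. Expanding the square,
\[
4d\beta\ \ge\ D^2-\|Qz\|^2=\sum_{k,\ell}\pi_k\pi_\ell\big(D^2-\langle v_k,v_\ell\rangle\big)
\ \ge\ \frac{\sigma^2}{2}\Big(1-\sum_{k\ge s}\pi_k^2\Big)
\ \ge\ \frac{\sigma^2}{2}\Big(1-\max_{k\ge s}\pi_k\Big).
\]
Hence some $k\ge s$ has $1-\pi_k\le8d\beta/\sigma^2$. For this $k$ we get $\|y_s-g_k\|\le\beta+L(1-\pi_k)\le\eta$, as the induction requires.
\end{proof}

\end{document}
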